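# The Price of Relative Gradient Error in DR-Submodular Maximization: Optimal Ratios and Quantum Lower Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the maximization of a non-negative DR-submodular function that is accessible only through stochastic biased gradients. Suppose that, in every coordinate, the bias is at most $m$ times the magnitude of the partial derivative and the mean absolute noise is at most $M$ times that magnitude. Let $\beta=m+M/2\in(0,1)$ and $\gamma=\frac{1-\beta}{1+\beta}$, and let $h<1$ be the least $\ell_\infty$-norm of a feasible point. With polynomially many queries in the unit cube, the optimal approximation ratio is $1-e^{-\gamma}$ for monotone functions. For non-monotone functions it is $\gamma(1-h)/4$ over general convex sets and $(1-h+\gamma)/4$ over convex sets with a largest element. Exceeding these ratios by a constant takes exponentially many classical or quantum queries, and the two non-monotone bounds hold even for quadratics. For down-closed sets we give bounds that agree to first order in $\gamma$ but do not match. If the relative bias is bounded only in Euclidean norm, then for every $m>0$ the best dimension-free ratios fall to their values at $\gamma=0$.

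## 1 Introduction

DR-submodular functions model diminishing returns in continuous domains, and their maximization arises in inference, influence maximization and resource allocation. The attainable approximation ratio depends on monotonicity, on the feasible set and on the oracle.

The case of exact gradients is well developed. For monotone functions the optimal ratio is $1-1/e$ (Bian et al., 2017; Vondrák, 2013). For non-monotone functions over a convex set $\mathcal C$ it is $(1-h)/4$, where $h=\min_{\mathbf x\in\mathcal C}\|\mathbf x\|_\infty$ (Du, 2022; Mualem & Feldman, 2023). For down-closed sets, the ratios $4/9$ (Aggarwal & Lu, 2026) and $2\sqrt3-3$ (Aggarwal & Du, 2026) were followed by a variational characterization of the optimal constant (Chen et al., 2026b).

Unbiased noise of bounded variance leaves the classical ratios intact (Mokhtari et al., 2020; Zhang et al., 2022). Systematic error can be more harmful, as Horel & Singer (2016) showed for value oracles. Chen et al. (2026a) studied gradients whose bias and mean noise norm are at most $m\|\nabla F\|_2$ and $M\|\nabla F\|_2$, plus additive terms. They treated four settings, including the new class of convex sets with a largest element. Their guarantees lose an additive term of order $(m+M)L_0\operatorname{diam}(\mathcal C)$, where $L_0$ is the Lipschitz constant.

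This term can exceed the optimum by any factor, so those guarantees give no approximation ratio once $m+M>0$. In unconstrained smooth minimization, by contrast, a relative bias $m<1$ only slows convergence (Ajalloeian & Stich, 2020). We ask which ratios survive relative error in DR-submodular maximization.

Table 1: Ratios under relative gradient error. The starred bound uses an arbitrarily small additive bias.

| Function / constraint | Chen et al. (2026a), before the additive loss | Coordinatewise error: algorithm (Thm. 2) | Coordinatewise error: hardness (Thm. 3) | Euclidean bias: optimal (Thm. 4) |
|---|---|---|---|---|
| Monotone / convex | $1-e^{-1}$ | $1-e^{-\gamma}$ | $1-e^{-\gamma}$ | $0$ |
| Non-monotone / convex | $\frac{1-h}{4}$ | $\frac{\gamma(1-h)}4$ | $\frac{\gamma(1-h)}4$ | $0$ |
| Non-monotone / largest element | $\frac{1-h}{e}$ | $\frac{1-h+\gamma}4$ | $\frac{1-h+\gamma}4$ | $\frac{1-h}4$ |
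| Non-monotone / down-closed | $0.385$ | $\frac{\gamma(1+\gamma)^2}{(1+2\gamma)^2}$ | $1-e^{-\gamma}$ and $\left(\frac{\gamma}{1+\gamma}\right)^{*}$ | $0$ |

**Contribution.**

- Under coordinatewise relative error, we determine the optimal ratio in three of the four settings, for classical and quantum algorithms alike. For example, a set with a largest element and $h=0$ admits exactly $1/(2+2m+M)$. The ratio $1/e$ therefore survives there precisely when $m+M/2\le e/2-1$.
- In these three settings, noise controlled only through its first moment costs exactly as much as a bias of half its size. No variance reduction with subexponentially many queries removes this cost.
- Under the Euclidean bias assumption of Chen et al. (2026a), none of their four ratios is attainable in high dimension for any fixed $m>0$, even with unlimited queries.

The main results are the non-monotone rows. The guarantee $1-e^{-\gamma}$ is the analogue of the known bound for greedy with approximate steps (Goundan & Schulz, 2007), and we include it for completeness.

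Our algorithms use the reduction to online linear optimization of Pedramfar & Aggarwal (2024). They also use the two coordinate paths of double greedy (Buchbinder et al., 2015), in the form given by Aggarwal & Lu (2026), who sort the coordinates to make weighted increments telescope. We add a third path, which bounds the derivatives whose signs would cause cancellation, and an ordering that makes two weight sequences monotone at once. The lower bounds adapt the symmetry gap and disjoint-arcs instance of Vondrák (2013), as used by Mualem & Feldman (2023). Our hiding condition is a tilted version of the first-order balance of Chen et al. (2026b).

**Organization.** Section 2 fixes the model. Section 3 gives the algorithms, Section 4 the lower bounds, and Section 5 the remaining questions. Deferred proofs are in Appendices A and B.

## 2 Preliminary

**DR-submodular Functions.** Throughout, $F:[0,1]^d\to\mathbb R_{\ge0}$ is continuously differentiable, and $\|\nabla F\|_2\le L_0$ for a known $L_0$. It is DR-submodular, meaning that $\mathbf x\le\mathbf y$ implies $\nabla F(\mathbf x)\ge\nabla F(\mathbf y)$. Hence it is concave on segments with comparable endpoints. We write $a^\pm=\max\{\pm a,0\}$, $\mathbf e_i$ for a unit vector, and $\vee$ for the coordinatewise maximum.

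**Lemma 1** (see Mualem & Feldman, 2023, Lemma 2.2). *For all $\mathbf x,\mathbf o\in[0,1]^d$, $F(\mathbf x\vee\mathbf o)\ge(1-\|\mathbf x\|_\infty)F(\mathbf o)$.*

**Problem Setting.** We maximize $F$ over a known compact convex set $\mathcal C\subseteq[0,1]^d$, with maximizer $\mathbf x^*$. We assume $h=\min_{\mathbf x\in\mathcal C}\|\mathbf x\|_\infty<1$. The set is *down-closed* if $\mathbf 0\le\mathbf x\le\mathbf y\in\mathcal C$ implies $\mathbf x\in\mathcal C$. A *largest element* is a point $\mathbf u\in\mathcal C$ that dominates every point of $\mathcal C$.

We read the factor $\|\mathbf 1-\mathbf x(0)\|_\infty$ of Chen et al. (2026a) as $1-\|\mathbf x(0)\|_\infty$. Their argument for sets with a largest element also uses $\mathbf x\vee\mathbf x^*\in\mathcal C$. This can fail, for example in $\operatorname{conv}\{\mathbf 0,\mathbf e_1,\mathbf e_2,\mathbf 1\}\subset[0,1]^3$, and we do not assume it.

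**Gradient Setting.** A query at any $\mathbf x\in[0,1]^d$ returns
$$\mathbf g(\mathbf x,\xi)=\nabla F(\mathbf x)+\mathbf b(\mathbf x)+\mathbf n(\mathbf x,\xi),\qquad \mathbb E_\xi\,\mathbf n(\mathbf x,\xi)=\mathbf 0,$$
for a fresh random seed $\xi$. Function values are not available.

**Assumption 1** (coordinatewise error). For all $\mathbf x$ and $i$,
$$|b_i(\mathbf x)|\le m|\partial_iF(\mathbf x)|+\eta_b,\qquad \mathbb E|n_i(\mathbf x,\xi)|\le M|\partial_iF(\mathbf x)|+\eta_n.$$

**Assumption 2** (Euclidean bias). For all $\mathbf x$, $\|\mathbf b(\mathbf x)\|_2\le m\|\nabla F(\mathbf x)\|_2$, and there is no noise.

Under Assumption 1 we put
$$\beta=m+\frac M2,\qquad \gamma=\frac{1-\beta}{1+\beta},\qquad \eta=\eta_b+\frac{\eta_n}2,$$
and we assume $0<\beta<1$. The *optimal ratio* is the largest $\rho$ such that, when $\eta=0$, expected value $\rho F(\mathbf x^*)-\epsilon$ is attainable with $\operatorname{poly}(d,L_0,1/\epsilon)$ queries.

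**Quantum Setting.** In our lower bounds the seed is uniform on a finite set, and the algorithm may even choose it. A quantum query is a unitary $\sum_{\mathbf x,\xi}|\mathbf x,\xi\rangle\langle\mathbf x,\xi|\otimes U_{\mathbf g(\mathbf x,\xi)}$. Here $\mathbf x$ ranges over an arbitrarily fine finite grid, and $U_{\mathbf g}$ is any unitary determined by $\mathbf g$. This includes binary and phase oracles.

## 3 Signed Comparison Framework with Stochastic Biased Gradients

In this section we reduce algorithm design to one inequality and then establish it for each class of constraints. Omitted proofs are in Appendix A.

### 3.1 Signed Comparisons

Relative error is preserved when numbers of the same sign are added, but not when they cancel. We therefore keep the positive and negative parts of every derivative separate. Define
$$\Delta(s)=(1+\beta)s+(1-\beta)(1-s),\qquad P(s)=\frac{(1+\beta)s}{\Delta(s)}=\frac{s}{s+\gamma(1-s)}.$$
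On $[0,1]$, the function $P$ is concave and satisfies $s\le P(s)\le s/\gamma$.

To interpret $P$, suppose that a fraction $s$ of the coordinates have derivative $1/\gamma$ times that of the others. The oracle can make all coordinates look alike, although this fraction carries a share $P(s)$ of the total derivative.

**Definition 1** (Signed Comparison). *A signed comparison of ratio $\rho$ assigns to each $\mathbf v\in\mathcal C$, measurably and without reference to $F$:*

- *a point $\mathbf y=\mathbf y(\mathbf v)\in\mathcal C$;*
- *an ordering of the coordinates, where $i=i(t)$ denotes the $\lceil t\rceil$-th coordinate for $t\in(0,d]$;*
- *points $\mathbf x^0(t),\mathbf x^1(t)\in[0,1]^d$ and weights $\omega_0(t),\omega_1(t)\ge0$ with $\omega_0+\omega_1\le1$.*

*Put $G_a(t)=\partial_iF(\mathbf x^a(t))$ for $a\in\{0,1\}$, and*
$$X=\omega_0G_0^++\omega_1G_1^+,\quad Y=\omega_0G_0^-+\omega_1G_1^-,\quad p_i=P(v_i),\quad p_i'=P(1-v_i).$$
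*We require, for every $F$ in the class considered and every $\mathbf o\in[0,1]^d$,*
$$\rho F(\mathbf o)-F(\mathbf y)\le\int_0^d\big[(o_i-p_i)X(t)+(1-o_i-p_i')Y(t)\big]\,dt.\tag{1}$$

**Algorithm 1** (Sign-Reweighted Gradient Ascent). Let $W=dL_0/(1-\beta)$ and $\alpha=\sqrt{d/N}/W$. Start from any $\mathbf v\in\mathcal C$ and repeat the following steps $N$ times.

1. Record $\mathbf y(\mathbf v)$. Draw $t$ uniformly from $(0,d]$ and let $i=i(t)$.
2. For $a=0,1$, query $\mathbf x^a(t)$ a total of $B$ times. Clip coordinate $i$ of each answer to $[-L_0,L_0]$, and let $\hat G_a$ be the average.
3. Form $\hat X,\hat Y$ from $\hat G_0,\hat G_1$ as in Definition 1, and set
$$\mathbf w=d\left(\frac{\hat X}{\Delta(v_i)}-\frac{\hat Y}{\Delta(1-v_i)}\right)\mathbf e_i.$$
4. Replace $\mathbf v$ by the Euclidean projection of $\mathbf v+\alpha\mathbf w$ onto $\mathcal C$.

Return a uniformly random recorded point $\hat{\mathbf x}$.

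**Theorem 1.** *Given a signed comparison of ratio $\rho$ and an oracle satisfying Assumption 1, Algorithm 1 makes $2NB$ queries and satisfies*
$$\mathbb E F(\hat{\mathbf x})\ge\rho F(\mathbf x^*)-\frac{d}{1-\beta}\left(L_0\sqrt{\frac dN}+\frac{2L_0}{\sqrt B}+2\eta\right).\tag{2}$$

The next lemma supplies all of our non-monotone comparisons. Its hypothesis involves only pairs of coordinates.

**Lemma 2.** *Let $K\ge1$ and let $\mathbf v\mapsto\mathbf y$ be a continuous map from $\mathcal C$ to $\mathcal C$. Suppose that, for every $\mathbf v$, the numbers*
$$\bar\lambda_i=K(1-y_i)-p_i',\qquad\bar\mu_i=Ky_i-p_i$$
*are non-negative, and that for all $i,j$, including $i=j$,*
$$\bar\lambda_j\,y_i\ge p_i(1-y_i)\qquad\text{or}\qquad\bar\mu_i\,(1-y_j)\ge p_j'\,y_j.\tag{3}$$
*Then the map extends to a signed comparison of ratio $1/K$ for all non-negative DR-submodular functions.*

### 3.2 DR-submodular Maximization with Relative Error

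For $c\in(0,1]$ and $\ell\in[0,1]$, define
$$R(c,\ell)=c\ell+\gamma(c+\ell-c\ell).$$

**Theorem 2.** *Under Assumption 1, guarantee (2) is attainable with $2NB$ queries and the following ratios.*

*(a) If $F$ is monotone, $\rho=1-e^{-\gamma}$.*

*(b) If $\mathcal C$ contains a point $\mathbf u\ge\ell\mathbf 1$, $\rho=R(1-h,\ell)/4$. Taking $\ell=0$ gives $\gamma(1-h)/4$ for every convex set.*

*(c) If $\mathcal C$ has a largest element, $\rho=(1-h+\gamma)/4$.*

*(d) If $\mathcal C$ is down-closed, $\rho=\gamma(1+\gamma)^2/(1+2\gamma)^2$.*

When $\eta=0$, additive error $\epsilon$ takes $O(\epsilon^{-2})$ iterations and $O(\epsilon^{-4})$ queries. The hidden factors are polynomial in $d$, $L_0$ and $1/(1-\beta)$. We prove (b) and (c) here.

*Proof of (b).* Write $c=1-h$ and $R=R(c,\ell)>0$. Choose $\mathbf z\in\mathcal C$ with $\mathbf z\le h\mathbf 1$, and set
$$\mathbf y=w_0\mathbf z+w_1\mathbf u+w_2\mathbf v,\qquad w_0=\frac{R-\gamma\ell}{2R},\quad w_1=\frac{R-\gamma c}{2R},\quad w_2=\frac{\gamma(c+\ell)}{2R}.$$
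The weights sum to one. They are non-negative because $R-\gamma c=\ell(c+\gamma(1-c))$, and symmetrically for $R-\gamma\ell$. Thus $\mathbf y\in\mathcal C$ and
$$y_i\ge w_1\ell+w_2v_i,\qquad 1-y_i\ge w_0c+w_2(1-v_i).\tag{4}$$
For $c=\ell=1$ and $\gamma\to1$, this map tends to Trevisan's (1998) rounding rule $\frac14+\frac{v}{2}$ for directed cuts.

Define
$$\phi(p)=\frac{\ell^2+Rp}{2(c+\ell)},\qquad\psi(p)=\frac{c^2+Rp}{2(c+\ell)},\qquad q_0=\frac{c\ell}{c+\ell}.$$
Since $q_0+\gamma(1-q_0)=R/(c+\ell)$, the function $P$ has value $c\ell/R$ and slope $\gamma(c+\ell)^2/R^2$ at $q_0$. Hence $\phi\circ P$ and $\psi\circ P$ have values $\ell/2$ and $c/2$ there, and both have slope $w_2$. Their tangent lines at $q_0$ are $s\mapsto w_1\ell+w_2s$ and $s\mapsto w_0c+w_2s$. Concavity and (4) give
$$y_i\ge\phi(p_i),\qquad 1-y_i\ge\psi(p_i').$$

Let $K=4/R$. Since $c+\ell\le2$, both $K\phi(p)-p$ and $K\psi(p)-p$ are non-negative and non-decreasing for $p\ge0$. In particular $\bar\lambda_i,\bar\mu_i\ge0$. By Cauchy–Schwarz, $(\ell^2+Rp)(Rp+c^2)\ge Rp(\ell+c)^2$, which says
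$$K\phi(p)\psi(p)\ge p.$$

If $p_i\le p_j'$, then $\bar\lambda_j\ge K\psi(p_j')-p_j'\ge K\psi(p_i)-p_i$. Therefore
$$(\bar\lambda_j+p_i)y_i\ge K\psi(p_i)\phi(p_i)\ge p_i,$$
which is the first alternative of (3). If $p_i\ge p_j'$, then $\bar\mu_i\ge K\phi(p_j')-p_j'$, so $(\bar\mu_i+p_j')(1-y_j)\ge p_j'$. This is the second alternative. Lemma 2 and Theorem 1 complete the proof. ∎

*Proof of (c).* Let $\mathbf u$ be the largest element. Coordinates with $u_i=0$ vanish on $\mathcal C$, so we fix them at zero and drop them. Take $\mathbf z$ and the weights above with $\ell=1$, so that $w_1>0$. Put
$$a_i=w_0z_i+w_1u_i,\qquad\kappa_i=\max\Big\{u_i,\ \frac{a_i}{w_1+w_0h}\Big\}.$$
Then $u_i\le\kappa_i\le1$ and $w_1\le a_i/\kappa_i\le w_1+w_0h$.

Restrict $F$ to $\prod_i[0,\kappa_i]$, which contains $\mathcal C$, and rescale this box to the unit cube. This preserves non-negativity, DR-submodularity, the bound $L_0$ and Assumption 1. In the new coordinates, the feasible point $\mathbf y=w_0\mathbf z+w_1\mathbf u+w_2\mathbf v$ has $y_i=a_i/\kappa_i+w_2v_i$. It therefore satisfies (4) with $\ell=1$. The rest of the proof of (b) uses only (4), and $R(1-h,1)=1-h+\gamma$. ∎

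## 4 Lower Bounds for Classical and Quantum Algorithms

We first show that parts (a)–(c) of Theorem 2 are optimal, and then turn to Euclidean bias. The proofs are in Appendix B.

### 4.1 Coordinatewise Error

**Theorem 3.** *Fix $m,M\ge0$ with $0<\beta<1$, and fix $h\in[0,1)$, $\ell\in[0,1]$ and $\epsilon>0$. Consider case (a), (b) or (c) of Theorem 2, with its ratio $\rho$. There is $c_0>0$ such that, for infinitely many $d$, some explicit polytope of that class has the following property. Every classical or quantum algorithm making at most $e^{c_0d}$ queries has*
$$\mathbb EF(\hat{\mathbf x})\le(\rho+\epsilon)F(\mathbf x^*)$$
*for some $F$ and some oracle satisfying Assumption 1 with $\eta=0$.*

*The function $F$ is $O(1)$-Lipschitz and $O(1)$-smooth, and $F(\mathbf x^*)=\Omega(1)$. In (a), $F$ is monotone and the polytope is down-closed. In (b) and (c), $F$ is quadratic and the polytope has the prescribed $h$.*

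*For non-monotone functions over down-closed sets, the same holds with $\rho=\gamma/(1+\gamma)$ if an additive bias with $d\eta_b\le\epsilon F(\mathbf x^*)$ is allowed.*

The oracles for (a)–(c) also satisfy $\|\mathbf b\|_2\le m\|\nabla F\|_2$ and $\mathbb E\|\mathbf n\|_2\le M\|\nabla F\|_2$, so they belong to the model of Chen et al. (2026a). When $M>0$ their noise has exponentially large variance. Large variance is necessary for the term $M/2$, since noise of polynomially bounded variance can be averaged into a small $\eta_n$.

All the hard instances come from one construction. Arrange the coordinates in $r$ blocks of size $k$, so that $d=rk$ and $\mathbf x=(x_{j,i})_{j\in[r],\,i\in[k]}$. For $T\subseteq[k]$, let $\mathbf x_T\in[0,1]^r$ list the average of each block over $T$. Write $\bar{\mathbf x}=\mathbf x_{[k]}$.

**Lemma 3.** *Fix $r$, a rational $q\in(0,\frac12]$ and $\gamma'\in(\gamma,1]$. Let $J(\mathbf s,\mathbf t)$ be a non-negative $C^2$ DR-submodular function on $[0,1]^r\times[0,1]^r$ with*
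$$\frac{\partial_{t_j}J(\mathbf s,\mathbf s)}{1-q}=\gamma'\,\frac{\partial_{s_j}J(\mathbf s,\mathbf s)}{q}\qquad\text{for all }\mathbf s\text{ and }j.\tag{5}$$
*For $S\subseteq[k]$ of size $qk$, put $F_S(\mathbf x)=J(\mathbf x_S,\mathbf x_{S^c})$.*

*For every $\delta>0$ there is $c_0>0$ such that the following holds for all large $k$ with $qk$ an integer, and for every $\mathcal C$. For any algorithm making at most $e^{c_0d}$ queries, there are a set $S$ and an oracle for $F_S$ with*
$$\mathbb EF_S(\hat{\mathbf x})\le\max_{\mathbf x\in\mathcal C}J(\bar{\mathbf x},\bar{\mathbf x})+\delta.$$
*The oracle satisfies Assumption 1 with $\eta_n=0$ and $\eta_b\le\delta/d$. If no first partial derivative of $J$ vanishes anywhere, one can take $\eta_b=0$.*

### 4.2 Euclidean Bias

A Euclidean bound lets the oracle use the size of some derivatives to hide the others.

**Theorem 4.** *Fix $m\in(0,1]$ and $h\in[0,1)$. Under Assumption 2, the following bounds hold for infinitely many $d$, with any number of classical or quantum queries.*

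*(a) No ratio better than $O(1/(m\sqrt d))$ is attainable, even for monotone linear functions. This holds over down-closed sets, and over general convex sets with the prescribed $h$.*

*(b) Over sets with a largest element and the prescribed $h$, no ratio better than $(1-h)/4+O_h(1/(m\sqrt d))$ is attainable. The ratio $(1-h)/4$ is attainable in every dimension without queries.*

## 5 Conclusion

Under coordinatewise relative error, the optimal ratios for monotone functions, general convex sets and sets with a largest element depend on the oracle only through $m+M/2$. Quantum queries do not improve them. Under Euclidean relative bias, gradients give no dimension-free improvement over making no queries.

Two questions remain. For down-closed sets our bounds give $\gamma-\Theta(\gamma^2)$ as $\gamma\to0$, and the ratio of Theorem 2(d) is always at least $27/32$ of $\gamma/(1+\gamma)$, but we have not found the exact value. We have also not optimized the query complexity.

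## A Proofs for Section 3

### A.1 Proof of Theorem 1

**Clipping.** Fix a query point and let $G=\partial_iF$ there. Since $|G|\le L_0$, the error of a clipped answer $\tilde g$ lies between $0$ and $b_i+n_i$. Hence
$$-|b_i|-n_i^-\le\tilde g-G\le|b_i|+n_i^+.$$
The noise has mean zero, so $\mathbb En_i^+=\mathbb En_i^-=\frac12\mathbb E|n_i|$. It follows that $|\mathbb E\tilde g-G|\le\beta|G|+\eta$. The average $\hat G$ of $B$ clipped answers thus satisfies
$$|\hat G-G|\le\beta|G|+\zeta,\qquad\text{where }\zeta=\eta+|\hat G-\mathbb E\hat G|\text{ and }\mathbb E\zeta\le\eta+L_0/\sqrt B.$$

Because $\beta<1$, every number within $\beta|G|$ of $G$ has the sign of $G$. Therefore $|\hat G^\pm-G^\pm|\le\beta G^\pm+\zeta$. Let $\zeta_0,\zeta_1$ be the errors at the two query points, and put $\bar\zeta=\omega_0\zeta_0+\omega_1\zeta_1$. Then
$$|\hat X-X|\le\beta X+\bar\zeta,\qquad|\hat Y-Y|\le\beta Y+\bar\zeta.$$

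**Reweighting.** For all $o,v\in[0,1]$,
$$(o-P(v))X\le\frac{(o-v)\hat X}{\Delta(v)}+\frac{\bar\zeta}{1-\beta}.\tag{6}$$
Both sides are affine in $o$, so it suffices to check the endpoints, using $\Delta\ge1-\beta$.

- At $o=1$, the left side is $(1-v)(1-\beta)X/\Delta(v)$, and $(1-\beta)X\le\hat X+\bar\zeta$.
- At $o=0$, the left side is $-v(1+\beta)X/\Delta(v)$, and $(1+\beta)X\ge\hat X-\bar\zeta$.

The same inequality holds for $Y$, with $(1-o,1-v)$ in place of $(o,v)$. Substitute both into (1) with $\mathbf o=\mathbf x^*$. Conditionally on the current $\mathbf v$,
$$\rho F(\mathbf x^*)-F(\mathbf y(\mathbf v))\le\mathbb E\langle\mathbf w,\mathbf x^*-\mathbf v\rangle+\frac{2d}{1-\beta}\Big(\eta+\frac{L_0}{\sqrt B}\Big).\tag{7}$$

**Regret.** We use the argument of Zinkevich (2003). We have $\|\mathbf w\|_2\le W$. If $\mathbf v'$ is the next iterate, non-expansiveness of the projection gives
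$$2\alpha\langle\mathbf w,\mathbf x^*-\mathbf v\rangle\le\|\mathbf v-\mathbf x^*\|_2^2-\|\mathbf v'-\mathbf x^*\|_2^2+\alpha^2W^2.$$
On every run, the average of $\langle\mathbf w,\mathbf x^*-\mathbf v\rangle$ is therefore at most $\frac d{2\alpha N}+\frac{\alpha W^2}2=W\sqrt{d/N}$. Averaging (7) proves (2). ∎

### A.2 Proof of Lemma 2

**Step 1: the ordering.** We order the coordinates and attach to them non-negative numbers $\lambda_i,\mu_i$. Both sequences will be non-decreasing along the order, with $\lambda_i+\mu_i\le K-1$ and
$$p_i\le Ky_i-\mu_i,\quad p_i(1-y_i)\le\lambda_iy_i,\quad p_i'y_i\le\mu_i(1-y_i),\quad p_i'\le K(1-y_i)-\lambda_i.\tag{8}$$

For $i=j$, each alternative in (3) is equivalent to $Ky_i(1-y_i)\ge p_i(1-y_i)+p_i'y_i$. So both alternatives hold when $i=j$.

Among the coordinates not yet placed, let $i$ minimize $\bar\mu$ and let $j$ minimize $\bar\lambda$, breaking ties by index. Place $i$ next if the first alternative of (3) holds for $(i,j)$. Otherwise place $j$ next. In either case, attach the numbers $\lambda=\bar\lambda_j$ and $\mu=\bar\mu_i$ to the placed coordinate.

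The first and last inequalities of (8) hold by minimality. If $i$ is placed, the second inequality is the first alternative for $(i,j)$, and the third is the second alternative for $(i,i)$. If $j$ is placed, the third inequality is the second alternative for $(i,j)$, and the second is the first alternative for $(j,j)$.

Minima over shrinking sets do not decrease, so both sequences are monotone. Finally, $P(s)\ge s$ gives
$$\lambda+\mu\le\bar\lambda_i+\bar\mu_i=K-p_i-p_i'\le K-1.$$
Relabel the coordinates so that $i(t)=\lceil t\rceil$.

**Step 2: the paths.** For a measurable function $\sigma:(0,d]\to[0,1]$, define
$$\mathbf x^\sigma(t)=\int_0^ty_{i(s)}\mathbf e_{i(s)}\,ds+\int_t^d\sigma(s)\mathbf e_{i(s)}\,ds\in[0,1]^d.$$
The query points $\mathbf x^0(t)$ and $\mathbf x^1(t)$ correspond to $\sigma\equiv0$ and $\sigma\equiv1$. The weights are $\omega_0=(1-y_i)/K$ and $\omega_1=y_i/K$.

Every such path ends at $\mathbf y$, and $\mathbf x^0(t)\le\mathbf x^\sigma(t)\le\mathbf x^1(t)$. Consequently,
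$$F(\mathbf y)-F(\mathbf x^\sigma(0))=\int_0^d(y_i-\sigma(t))\,\partial_iF(\mathbf x^\sigma(t))\,dt,\qquad G_1(t)\le\partial_iF(\mathbf x^\sigma(t))\le G_0(t).\tag{9}$$
Write
$$\tilde X=KX=(1-y_i)G_0^++y_iG_1^+,\qquad\tilde Y=KY=(1-y_i)G_0^-+y_iG_1^-,$$
and put $Z=(1-y_i)G_0^-+y_iG_1^+$.

Take $\sigma(t)=o_i$, so that $\mathbf x^\sigma(0)=\mathbf o$. Since $o_i-y_i=o_i(1-y_i)-(1-o_i)y_i$, (9) gives
$$F(\mathbf o)-F(\mathbf y)\le\int_0^d\big[o_i(1-y_i)G_0-(1-o_i)y_iG_1\big]dt=\int_0^d\big[o_i\tilde X+(1-o_i)\tilde Y-Z\big]dt.\tag{10}$$

**Step 3: the third path.** Define $\sigma^\dagger(t)=1$ if $G_0(t)<0$, $\sigma^\dagger(t)=0$ if $G_1(t)>0$, and $\sigma^\dagger(t)=y_i$ otherwise. The first two cases are disjoint because $G_0\ge G_1$.

Wherever $\sigma(t)=\sigma^\dagger(t)$, the integrand in (9) is at least $Z(t)$. Indeed, in the three cases it is at least $(1-y_i)G_0^-$, at least $y_iG_1^+$, and zero, respectively.

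For $k\in\{0,\dots,d\}$, let $\sigma$ equal $\sigma^\dagger$ on $(0,k]$ and be constantly $0$, or constantly $1$, afterwards. For $t>k$ the path then coincides with $\mathbf x^0$, or with $\mathbf x^1$. Since $F(\mathbf x^\sigma(0))\ge0$,
$$F(\mathbf y)\ge\int_0^kZ\,dt+\int_k^dy_iG_0\,dt,\qquad F(\mathbf y)\ge\int_0^kZ\,dt-\int_k^d(1-y_i)G_1\,dt.$$

Put $\lambda_0=\mu_0=0$. For $k<d$, multiply these two inequalities by $\lambda_{k+1}-\lambda_k$ and $\mu_{k+1}-\mu_k$, respectively. For $k=d$ they coincide, and we use the multiplier $K-1-\lambda_d-\mu_d$. The multipliers are non-negative and sum to $K-1$. Adding gives
$$(K-1)F(\mathbf y)\ge\int_0^d\big[\lambda_iy_iG_0-\mu_i(1-y_i)G_1+(K-1-\lambda_i-\mu_i)Z\big]dt.\tag{11}$$

**Step 4: a pointwise bound.** We claim that, whenever $G_0\ge G_1$,
$$p_i\tilde X+p_i'\tilde Y\le\lambda_iy_iG_0-\mu_i(1-y_i)G_1+(K-\lambda_i-\mu_i)Z.$$
The rays through $(G_0,G_1)=(1,1),(1,0),(0,-1),(-1,-1)$ divide this half-plane into three cones. Both sides are linear on each cone. On these four rays, the claim reads exactly as the four inequalities of (8), in the same order. This proves the claim.

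With (11), we obtain $(K-1)F(\mathbf y)\ge\int_0^d[p_i\tilde X+p_i'\tilde Y-Z]\,dt$. Subtracting this from (10) and dividing by $K$ yields (1) with $\rho=1/K$. ∎

### A.3 Proof of Theorem 2(a) and (d)

**Monotone Functions.** We adapt the non-oblivious weighting of Zhang et al. (2022). Take $\mathbf y=\mathbf v$ and the natural ordering. With $s=t-\lceil t\rceil+1$, set
$$\mathbf x^0(t)=\mathbf x^1(t)=s\mathbf v,\qquad\omega_0=\gamma e^{\gamma(s-1)},\qquad\omega_1=0.$$
Here $\nabla F\ge\mathbf 0$, so $Y=0$. Also $F(\mathbf o)\le F(\mathbf o\vee s\mathbf v)\le F(s\mathbf v)+\langle\nabla F(s\mathbf v),\mathbf o\rangle$. Using $p_i\le v_i/\gamma$, we get
$$\langle\nabla F(s\mathbf v),\mathbf o-\mathbf p\rangle\ge F(\mathbf o)-F(s\mathbf v)-\frac1\gamma\frac{d}{ds}F(s\mathbf v).$$
Multiply by $\gamma e^{\gamma(s-1)}$ and integrate over $[0,1]$. The left side becomes the right side of (1). The right side becomes $(1-e^{-\gamma})F(\mathbf o)-F(\mathbf v)+e^{-\gamma}F(\mathbf 0)$. Since $F(\mathbf 0)\ge0$, Theorem 1 applies.

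**Down-Closed Constraints.** Take
$$y_i=\frac{\gamma p_i}{1+\gamma p_i},\qquad K=\frac{(1+2\gamma)^2}{\gamma(1+\gamma)^2}.$$
As $\gamma\to1$, this recovers the map and the ratio $4/9$ of Aggarwal & Lu (2026). Since $y_i\le\gamma p_i\le v_i$, the point $\mathbf y$ is feasible.

Concavity of $P$ gives $p_i+p_i'\le2P(\frac12)=2/(1+\gamma)$. By AM–GM, $(1+\gamma p_i)(1+\gamma p_i')\le\gamma K$. Hence
$$\bar\lambda_j=\frac K{1+\gamma p_j}-p_j'\ge\frac1\gamma,\qquad\bar\mu_i=p_i\Big(\frac{\gamma K}{1+\gamma p_i}-1\Big)\ge0.$$
Finally, $\bar\lambda_jy_i\ge y_i/\gamma=p_i(1-y_i)$, so (3) holds. Lemma 2 and Theorem 1 apply. ∎

## B Proofs for Section 4

### B.1 Proof of Lemma 3

The function $F_S$ is DR-submodular, because it composes $J$ with an entrywise non-negative linear map. Its derivative in $x_{j,i}$ is $\partial_{s_j}J/(qk)$ for $i\in S$ and $\partial_{t_j}J/((1-q)k)$ for $i\notin S$, both evaluated at $(\mathbf x_S,\mathbf x_{S^c})$.

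**A reference field.** Let $\beta'=\frac{1-\gamma'}{1+\gamma'}<\beta$, and define
$$g^0_{j,i}(\mathbf x)=\frac{1-\beta'}{qk}\,\partial_{s_j}J(\bar{\mathbf x},\bar{\mathbf x}).$$
This field does not depend on $S$. Suppose $\mathbf x_S=\mathbf x_{S^c}$. By (5) and the identity $1-\beta'=\gamma'(1+\beta')$, the field equals $1-\beta'$ times the true derivative for $i\in S$, and $1+\beta'$ times it for $i\notin S$.

Call $\mathbf x$ *balanced* if $\|\mathbf x_S-\bar{\mathbf x}\|_\infty\le\tau$. Since $q\le\frac12$, this also gives $\|\mathbf x_{S^c}-\bar{\mathbf x}\|_\infty\le\tau$. At balanced points,
$$|g^0_{j,i}-\partial_{j,i}F_S|\le\beta'|\partial_{j,i}F_S|+O(\tau/k),\qquad|F_S(\mathbf x)-J(\bar{\mathbf x},\bar{\mathbf x})|=O(\tau),$$
with constants depending only on $J$ and $q$.

Fix $\tau>0$, independent of $k$, so that these two error terms are at most $\delta/d$ and $\delta/2$. If no partial derivative of $J$ vanishes, then $|\partial_{j,i}F_S|=\Omega(1/k)$. In that case we decrease $\tau$ until the first error term is at most $(\beta-\beta')|\partial_{j,i}F_S|$.

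At balanced points we can therefore write $\mathbf g^0-\nabla F_S=\mathbf a+\mathbf a'$, where $|\mathbf a|\le\beta|\nabla F_S|$ coordinatewise and $\|\mathbf a'\|_\infty\le\delta/d$. In the non-vanishing case $\mathbf a'=\mathbf 0$. At unbalanced points, set $\mathbf a=\mathbf a'=\mathbf 0$.

**The oracle.** Let the seed be uniform on $[2^k]$, and mark one seed $\xi^*$. Define
$$\mathbf b=\frac m\beta\,\mathbf a+\mathbf a',\qquad\mathbf n=\frac M{2\beta}\big(1-2^k\,\mathbb 1[\xi=\xi^*]\big)\,\mathbf a.$$
The factor in parentheses has mean zero and mean absolute value less than $2$. Thus Assumption 1 holds with the stated parameters. Moreover, $\mathbf g(\mathbf x,\xi)=\mathbf g^0(\mathbf x)$ unless $\mathbf x$ is unbalanced or $\xi=\xi^*$. Call these exceptional pairs $(\mathbf x,\xi)$ *bad*.

Draw $S$ and $\xi^*$ uniformly. By Hoeffding (1963), the mean of $qk$ numbers in $[0,1]$ sampled without replacement deviates from its expectation by more than $\tau$ with probability at most $2e^{-2\tau^2qk}$. So any fixed pair is bad with probability at most
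$$\pi=2re^{-2\tau^2qk}+2^{-k}.$$

**Indistinguishability.** Compare a run of $Q$ queries on $\mathbf g$ with the run on $\mathbf g^0$. The latter is independent of $(S,\xi^*)$.

Classical runs with the same randomness agree until the first bad query. Hence the actual output is unbalanced with probability at most $(Q+1)\pi$.

For quantum runs we use the hybrid argument of Bennett et al. (1997), with measurements deferred to the end. Let $\Psi_1,\dots,\Psi_Q$ be the states just before the queries of the reference run, and let $\Pi$ project onto the bad pairs. Replacing the queries one at a time shows that the final states differ in norm by at most $2\sum_{l=1}^Q\|\Pi\Psi_l\|$. Since $\mathbb E\|\Pi\Psi_l\|^2\le\pi$, the expected total variation distance between the outputs is at most $2Q\sqrt\pi$. Hence the actual output is unbalanced with probability at most $\pi+2Q\sqrt\pi$.

In both cases,
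$$\mathbb EF_S(\hat{\mathbf x})\le\max_{\mathbf x\in\mathcal C}J(\bar{\mathbf x},\bar{\mathbf x})+\frac\delta2+(\pi+2Q\sqrt\pi)\max J.$$
For $Q\le e^{c_0d}$ with $c_0$ small, the last term tends to zero as $k\to\infty$. Some fixed $(S,\xi^*)$ then satisfies the claimed bound. ∎

### B.2 Proof of Theorem 3

In each case we exhibit $J$ and $\mathcal C$ for which $\max_{\mathbf x\in\mathcal C}J(\bar{\mathbf x},\bar{\mathbf x})/F_S(\mathbf x^*)$ is at most $\rho+\epsilon/2$. We then apply Lemma 3 with $\delta$ small. The parameters are fixed before $k$ grows, which gives the stated bounds on the Lipschitz constant, the smoothness and $F_S(\mathbf x^*)$.

**Monotone Functions.** Take $r=1$, $\mathcal C=\{\mathbf x\in[0,1]^k:\bar x\le q\}$, and $\theta\in(0,1)$. Let
$$J(s,t)=1-(1-\theta s)(1-\theta t)^a,\qquad a=\gamma'(1-q)/q,$$
with $q$ small enough that $a\ge1$. Then $J$ is non-negative and DR-submodular, its partial derivatives are positive, and (5) holds.

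The indicator vector of $S$ is feasible and has value $\theta$. The ratio is therefore at most $(1-(1-\theta q)^{a+1})/\theta$. This tends to $1-e^{-\gamma}$ as $q\to0$, $\theta\to1$ and $\gamma'\to\gamma$.

**Convex Constraints, with or without a Largest Element.** Take $r=2$. Every function of the form
$$J(\mathbf s,\mathbf t)=q\,f(\mathbf s)+\gamma'(1-q)\,f(\mathbf t)\tag{12}$$
satisfies (5). Choose $f(s_1,s_2)=(s_1+\theta)(1-s_2+\theta)$ with $\theta>0$. Then $J$ is a non-negative DR-submodular quadratic whose partial derivatives never vanish.

Let $c=1-h$ and suppose first that $\ell>0$. Choose a rational $q$ with $0<q\le q_0=c\ell/(c+\ell)$, and note that $q_0\le\min\{c,\frac12\}$. Writing points by blocks, define
$$\mathcal C=\operatorname{conv}\Big(\{(\mathbf 0,h\mathbf 1),\ (\ell\mathbf 1,\mathbf 1)\}\cup\{(\mathbf 1_T,\mathbf 1-\mathbf 1_T):|T|=qk\}\Big).\tag{13}$$
Every generator has $\bar x_2\ge h$, and the first has $\ell_\infty$-norm $h$. So the least $\ell_\infty$-norm in $\mathcal C$ is exactly $h$. The second generator is at least $\ell\mathbf 1$, and for $\ell=1$ it is a largest element.

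Every generator satisfies $\bar x_1/\ell+(1-\bar x_2)/c\le1$, and hence so does every point of $\mathcal C$. By AM–GM,
$$\bar x_1(1-\bar x_2)\le c\ell/4\qquad\text{on }\mathcal C.\tag{14}$$
The feasible point $(\mathbf 1_S,\mathbf 1-\mathbf 1_S)$ has value at least $q$. The ratio is therefore at most
$$\frac{q+\gamma'(1-q)}q\Big(\frac{c\ell}4+2\theta+\theta^2\Big).$$
As $q\to q_0$, $\theta\to0$ and $\gamma'\to\gamma$, this tends to $R(c,\ell)/4$. This proves (b) for $\ell>0$, and $\ell=1$ gives (c). For $\ell=0$, use a sufficiently small positive $\ell$ and the continuity of $R$.

**Down-Closed Constraints.** Use (12) with $f(s_1,s_2)=s_1(1-s_2)+qs_2$, and take $\mathcal C=\{\mathbf x\in[0,1]^{2k}:\bar x_1\le q\}$. On $\mathcal C$ we have $f(\bar{\mathbf x})\le q$. The point $(\mathbf 1_S,\mathbf 1-\mathbf 1_S)$ is feasible and has value $q+\gamma'(1-q)q$. The ratio is at most
$$\frac{q+\gamma'(1-q)}{1+\gamma'(1-q)},$$
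which tends to $\gamma/(1+\gamma)$ as $q\to0$ and $\gamma'\to\gamma$. Here $\partial_2f$ vanishes at $s_1=q$, so we use the form of Lemma 3 with $\eta_b\le\delta/d$. ∎

### B.3 Proof of Theorem 4

In both constructions the oracle is constant, so the output does not depend on the hidden parameter.

**Part (a).** Let $\mathcal C=\{\mathbf x\ge\mathbf 0:\sum_ix_i\le1\}$ and $F_j(\mathbf x)=\sum_ix_i+m\sqrt d\,x_j$. The oracle $\mathbf g\equiv\mathbf 1$ has error $m\sqrt d\le m\|\nabla F_j\|_2$.

For uniformly random $j$, the output has expected value at most $1+m/\sqrt d\le2$. The optimum is $1+m\sqrt d$. To prescribe $h$, append one coordinate that equals $h$ on $\mathcal C$ and does not affect $F_j$.

**Part (b), hardness.** Take the polytope (13) with $\ell=1$ and a fixed admissible $q$. Append a free coordinate $x_0\in[0,1]$. The resulting set has largest element $\mathbf 1$ and the same $h$. Write $\mathbf x_S=(s_1,s_2)$, and put
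$$F_S=s_1(1-s_2)+\theta x_0,\qquad\theta=\frac1m\sqrt{\frac2{qk}}.$$
The gradient of the first term has norm at most $\sqrt{2/(qk)}=m\theta\le m\|\nabla F_S\|_2$. Hence $\mathbf g\equiv\theta\mathbf e_0$ satisfies Assumption 2.

For a fixed feasible point and uniformly random $S$, each of $s_1,s_2$ has variance at most $1/(4qk)$. By Cauchy–Schwarz and (14),
$$\mathbb EF_S\le\frac{1-h}4+\frac1{4qk}+\theta.$$
The optimum is at least $1$, which gives the bound.

**Part (b), attainability.** This is a variant of the random-set bound of Feige et al. (2011). Let $\mathbf u$ be the largest element, choose $\mathbf z\in\mathcal C$ with $\mathbf z\le h\mathbf 1$, and output $\mathbf y=(\mathbf z+\mathbf u)/2$.

Put $\mathbf y'=\mathbf y\vee\mathbf x^*$. Lemma 1 gives $F(\mathbf y')\ge\frac{1-h}2F(\mathbf x^*)$. Since $\mathbf y\le\mathbf y'\le\mathbf u\le2\mathbf y$, the point $\mathbf y$ is the midpoint of the comparable points $2\mathbf y-\mathbf y'$ and $\mathbf y'$, both of which lie in the cube. Concavity on this segment and non-negativity give
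$$F(\mathbf y)\ge\tfrac12F(\mathbf y')\ge\frac{1-h}4F(\mathbf x^*).\qquad∎$$
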